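# Mean–Variance Reinforcement Learning for a Large Investor: Self-Exploration, Algorithms, and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning for a continuous-time mean–variance investor whose bounded positions move the drift and volatility of $d$ stocks in an unknown way. The coefficients depend on the current position only and are $\beta$-Hölder, $\beta\ge2$. The expected gain is strongly concave with an interior maximum, the variance is strongly convex, and one stock carries a positive premium. We determine, up to constant factors, the minimax mean–variance regret over $N$ episodes. It is $N^{3/(2\beta+1)}$ for one stock and $N^{(2\beta-1)/(4\beta-3)}$ for every fixed $d\ge2$, so the exponent suffers no curse of dimensionality. The second rate is attained by a model-free actor–critic algorithm. The first is attained by a plug-in rule that never explores after the first episode, because pre-committed policies explore by themselves. For $d\geq2$, constant volatility and symmetric linear impact, the minimax regret is of order $\log N$, whereas learners that read only their own positions and wealth lose at least order $\sqrt N$. The upper bounds also hold for the Sharpe ratio at equal expected gain.

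## 1 Introduction

We ask how fast an investor can learn a dynamically mean–variance (MV) efficient strategy when her own holdings change the market. Huang, Jia and Zhou (2024) developed a model-free reinforcement learning (RL) algorithm for the continuous-time MV problem. They proved a Sharpe ratio regret of order $\sqrt N$, up to logarithms, for a price taker in a Black–Scholes market. They also observed that a price taker has no informational reason to explore, since one price path reveals the outcome of every strategy. A large investor sees only the outcome of the strategy she executes, and she pays for each experiment. They formulated a model for her and left its analysis open.

We solve this problem, in the minimax sense, for markets without factors or time dependence that satisfy conditions (A1)–(A3) of Section 2. The main condition is decreasing returns to scale. The impact is nonparametric, the control enters the volatility, and the Hamilton–Jacobi–Bellman (HJB) equation is fully nonlinear and degenerate.

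Our first contribution is the minimax regret in the MV criterion. Constants in the table may depend on $d$.

| Impact | Order of minimax regret | Algorithm |
|---|---|---|
| $\beta$-Hölder, $d=1$ | $N^{3/(2\beta+1)}$ | plug-in |
| $\beta$-Hölder, $d\ge2$ | $N^{(2\beta-1)/(4\beta-3)}$ | actor–critic |
| Symmetric linear, constant volatility, $d\ge2$ | $\log N$ | plug-in |
| The same, using only positions and wealth | between $\sqrt N$ and $\sqrt{N\log N}$ | actor–critic |

Second, we show that *pre-commitment explores*. The risk tolerance of a pre-committed investor is a nondegenerate diffusion, so her position keeps sweeping the efficient frontier. With one stock, or with symmetric linear impact, this motion supplies all the information she needs about the drift. With one stock and $\beta>5/2$, her regret is below the $\sqrt N$ that is unavoidable in static pricing against an unknown *linear* demand (Keskin and Zeevi, 2014).

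Third, we identify when it pays to bypass the model. The market is a function of $d$ variables, but the optimal policy depends on it only through a curve. Learning that curve directly is optimal for general impact. For symmetric linear impact the comparison reverses: estimating the model from prices beats every learner restricted to positions and wealth.

The results are statistical. Observation is continuous, and the algorithms know $N$ and the class of markets. They use finite nets and are not claimed to be computationally efficient.

### Related Literature

**Mean–variance RL.** Li, Wang and Zhou (2026) treat no-shorting constraints, and Chen, Yu and Zhao (2026) treat Bayesian exploration, both for price takers. Position-dependent coefficients are a classical model of a large investor (Cuoco and Cvitanić, 1998). Neuman and Zhang (2023) learn a linear propagator for optimal liquidation.

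**Regret for controlled diffusions.** Basei et al. (2022), Szpruch et al. (2021) and Blanchet et al. (2026) obtain polylogarithmic regret in parametric models under identifiability or self-exploration conditions. We prove self-exploration, and our model need not be identifiable from the plug-in policy. Tang and Zhou (2024) treat nonlinear problems with uncontrolled volatility. Ma et al. (2026) prove convergence with known volatility, including a one-dimensional controlled case. We know of no earlier matching nonparametric regret bounds with controlled volatility.

**Contextual pricing.** The closest results are static. Fan et al. (2026) obtain the exponent $(2\beta-1)/(4\beta-3)$, up to logarithms, by learning the map from a scalar context to its optimal price. Our actor follows the same principle. Chai et al. (2026) dispense with exploration by assuming diverse features. Our problem has no given context. Risk tolerance plays that role, but it is driven by the learner's own trades and defined by an HJB equation with unknown coefficients. Theorems 1–3 overcome this.

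**Techniques.** We use the embedding of Zhou and Li (2000), a nonlinear form of Black's risk-tolerance equation, Crocco's change of variables, and the stability argument for backward SDEs (El Karoui et al., 1997). Theorem 3 is in the spirit of the lemma of Norris (1986). Bounding regret by prediction error follows Foster and Rakhlin (2020). Algorithm 2 combines one-point gradients (Flaxman et al., 2005) with exponential weights on quadratic surrogates (van Erven and Koolen, 2016). The lower bounds adapt the methods of Assouad and Le Cam (Tsybakov, 2009).

Section 2 sets up the problem and Section 3 develops its structure. Section 4 gives the algorithms and main theorems, and Section 5 concludes. All proofs are in the Appendix.

## 2 Mean–Variance Portfolio Choice with Price Impact

### 2.1 Market environment and the investor

The interest rate is zero. The dollar position $u_t$ lies in the closed unit ball $\mathbb B\subset\mathbb R^d$. The cumulative returns $P$ and the wealth $x$, measured from its initial level, follow
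$$dP_t=\mu(u_t)\,dt+\Sigma(u_t)^{1/2}dW_t,\qquad dx_t=u_t^\top dP_t,\qquad x_0=0,\quad t\le T.$$
Thus $x$ has drift $m(u_t)$ and variance rate $2q(u_t)$, where
$$m(u)=u^\top\mu(u),\qquad q(u)=\tfrac12u^\top\Sigma(u)u .$$

Fix $\beta\ge2$ and a constant $L$ that is large enough in terms of $d$ and $\beta$. Let $\mathbf e_1,\mathbf e_2,\dots$ be the coordinate vectors. The class $\mathcal M_\beta$ consists of the smooth pairs $(\mu,\Sigma)$ on $\mathbb B$ such that:

- **(A1)** $\mu$ and $\Sigma$ have Hölder norms of order $\beta$ at most $L$, and $\Sigma\succeq L^{-1}I$;
- **(A2)** $\nabla^2m\preceq-L^{-1}I$ and $\nabla^2q\succeq L^{-1}I$;
- **(A3)** $\mathbf e_1^\top\mu(0)\ge L^{-1}$, and $u^\top\nabla m(u)\le0$ for $|u|\ge1/2$.

Let $\mathcal L\subset\mathcal M_\beta$ be the markets with constant $\Sigma$ and $\mu(u)=b-\Lambda u$. Let $\mathcal L_{\rm sym}$ be those with symmetric $\Lambda$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve positive constants depending only on $d,\beta,L,T$ and the parameter $\kappa$ below.

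For a given $\kappa>0$, the investor maximizes
$$U(u)=\mathbb E x_T-\frac1{2\kappa}\operatorname{Var}(x_T)$$
over progressively measurable $\mathbb B$-valued strategies. A maximizer is a pre-committed MV efficient strategy. Write $U^*=\sup U$ and $\mathcal D(u)=U^*-U(u)$. Since $\mathbb B$ is bounded, $\mathcal D\lesssim1$.

### 2.2 Learners and regret

The investor faces one market in $N$ episodes with independent Brownian motions. A *learner* chooses positions non-anticipatively from the observed returns and independent random numbers, in such a way that the dynamics are well posed. If $u^n$ is the strategy executed in episode $n$, then
$$\operatorname{Reg}_N=\sum_{n=1}^N\mathbb E\,\mathcal D(u^n),\qquad \mathcal R_N(\mathcal C)=\inf_{\text{learners}}\ \sup_{(\mu,\Sigma)\in\mathcal C}\operatorname{Reg}_N .$$
Here $\mathcal D(u^n)$ is computed conditionally on the past at the start of the episode.

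A learner is *wealth-based* if it reads only its positions, wealth and random numbers, and the scalar equation $dx=m(u)dt+\sqrt{2q(u)}\,dB$ determines the law of each episode. Its regret then depends on the market only through $(m,q)$. The update rules of Huang, Jia and Zhou (2024) read these same data.

## 3 Foundation of the Algorithms

### 3.1 The frontier and the optimal policy

For a risk tolerance $r>0$, let
$$g(r)=\max_{u\in\mathbb B}\{m(u)-q(u)/r\},\qquad s=s(r)=\frac r{1+r}.$$
At $u=sv$ the objective equals $sf_s(v)$, where
$$f_s(v)=v^\top\mu(sv)-\tfrac{1-s}2\,v^\top\Sigma(sv)v,\qquad s\in[0,1].$$
Let $\psi(s)$ be the maximizer of $f_s$ and $\gamma(s)$ its maximum. Put $\phi(s)=s\psi(s)$ and $G=dg/ds$. Primes on $g$ denote derivatives in $r$, and primes on $G$ and $\phi$ denote derivatives in $s$. We call $\Theta=(\psi,\gamma,G)$ the *frontier* of the market.

**Lemma 1.** *In $\mathcal M_\beta$ we have $-\nabla^2f_s\asymp I$, $|\phi|\le1/2$, $|\psi|\asymp1$ and $G=q(\phi)/s^2$. The frontier is smooth on $[0,1]$, with Hölder norm of order $\beta-1$ at most $C$. Moreover,*
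$$g=s\gamma,\qquad G\asymp1,\qquad |G'|\lesssim1,\qquad g(r)+rg'(r)\le g(\infty).\tag{1}$$

Let $\mathcal G$ be the convex hull of these functions $g$. The properties (1) hold throughout $\mathcal G$.

**Theorem 1.** *(a) For each $g\in\mathcal G$ there is a smooth $V$ on $[0,T]\times(0,\infty)$ such that, with $r=V_y/V_{yy}$,*
$$V_t=V_y\,g(r),\qquad V(T,y)=y^2/2,\qquad V(t,0+)=0,$$
*and*
$$V_y\asymp y,\quad r\asymp y,\quad r_y\asymp1,\quad |r_t+r^2g'(r)r_{yy}|\lesssim s(r),\quad |r(t,y)-r(t',y)|\lesssim|t-t'|^{1/2}.\tag{2}$$
*In particular, $V_y(0,w)=\kappa$ has a unique root $w\asymp1$.*

*(b) Suppose $g$ comes from the true market, which lies in $\mathcal M_\beta$. Along any strategy $u$, put $u_t^*=\phi(s(r(t,w-x_t)))$ until $x$ first reaches $w$, and $u^*_t=0$ afterwards. The feedback $u=u^*$ is optimal, and every strategy satisfies*
$$\mathcal D(u)\gtrsim\mathbb E\int_0^T|u_t-u_t^*|^2dt.\tag{3}$$

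The optimal position therefore moves along the curve $\phi$. Since $r_y\gtrsim1$, every shock to wealth moves it.

### 3.2 Evaluating an approximate policy

A *critic* is a function $\hat g\in\mathcal G$, with its associated $\hat\gamma,\hat G,\hat V,\hat r,\hat w$. It supplies the observable processes
$$y_t=\hat w-x_t,\qquad R_t=\hat r(t,y_t),\qquad S_t=s(R_t).\tag{4}$$

**Theorem 2.** *Let the true market be in $\mathcal M_\beta$, and let $u_t=S_tv_t\in\mathbb B$ with $|v_t|\lesssim1$. Then*
$$\mathcal D(u)\lesssim\mathbb E\int_0^T(1+R_t)\,e_t^2\,dt,\qquad e_t=|v_t-\psi(S_t)|+|\hat\gamma-\gamma|(S_t)+|\hat G-G|(S_t).$$

The bound is quadratic and involves errors only at the risk tolerances that the learner visits. The critic need not be accurate elsewhere.

### 3.3 Self-exploration

**Theorem 3.** *Run the optimal feedback of $(\hat\mu,\Sigma)\in\mathcal M_\beta$ in the market $(\mu,\Sigma)\in\mathcal M_\beta$. Let $u$ be the resulting strategy and $\mathcal E=\mathbb E\int_0^T|\hat\mu-\mu|^2(u_t)\,dt$.*

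*(a) If $d=1$, then $\mathcal D(u)\lesssim\mathcal E^{1-1/\beta}$.*

*(b) If both markets are in $\mathcal L_{\rm sym}$, then $\mathcal D(u)\lesssim\mathcal E$, for any $d$.*

In these two cases, a model that predicts well under its own policy must also invest well.

## 4 Provably Optimal Algorithms for a Large Investor

### 4.1 The algorithms

Both algorithms keep probability weights $\rho$ on a finite set $\mathcal K$. The weights start uniform and are renormalized after each episode. Nets are taken in the supremum norm and lie inside the set they cover. The small constants $c_0,c_1,\eta$ are fixed in Appendix B.3.

**Algorithm 1 (plug-in).** Let $\mathcal K$ be an $\epsilon$-net of the drifts in $\mathcal M_\beta$, or in $\mathcal L_{\rm sym}$. In the first episode, hold each of a countable dense set of positions for a positive time, and read $\Sigma$ from the quadratic variation of $P$. In every later episode:

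1. Execute the optimal feedback of $(\hat\mu,\Sigma)$, where $\hat\mu=\sum_\nu\rho(\nu)\nu$.
2. Multiply $\rho(\nu)$ by $\exp\{\eta\int_0^T[\nu(u_t)^\top dP_t-\frac12|\nu(u_t)|^2dt]\}$.

The conditions on $\mu$ are convex and do not involve $\Sigma$, so $(\hat\mu,\Sigma)$ stays in the class.

**Algorithm 2 (actor–critic).** Let $\mathcal C\subset\mathcal M_\beta$ and $0<h\le1/(4d)$. Let $\mathcal K$ be an $h$-net of the frontiers of $\mathcal C$. In every episode:

1. Form $\hat\Theta=(\hat\psi,\hat\gamma,\hat G)=\sum_\nu\rho(\nu)\nu$, and use the critic $\hat g=s\hat\gamma$ in (4).
2. On a time grid of mesh at most $h^8$, draw $\zeta_t$ uniformly from $\{\pm1\}^d$, afresh on each cell. Execute
$$u_t=S_t\big(\hat\psi(S_t)+h_t\zeta_t\big),\qquad h_t=h\sqrt{\omega_t},\qquad\omega_t=\min(1+R_t,1/h).$$
3. With the reward $d\Pi_t=S_t^{-1}\big(dx_t-d\langle x\rangle_t/(2R_t)\big)$, record
$$d\Gamma_t=\Big(\frac{\zeta_t}{h_t}d\Pi_t,\ \ c_0\big[d\Pi_t-\hat\gamma(S_t)dt\big],\ \ c_0\Big[\frac{d\langle x\rangle_t}{2S_t^2}-\hat G(S_t)dt\Big]\Big).$$
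4. Multiply $\rho(\nu)$ by $\exp\{\eta h^2[X(\nu)-c_1D(\nu)]\}$, where
$$X(\nu)=\int_0^T\omega_t\,(\nu-\hat\Theta)(S_t)^\top d\Gamma_t,\qquad D(\nu)=\int_0^T\omega_t\,|\nu-\hat\Theta|^2(S_t)\,dt.$$

The first component of $\Gamma$ is a policy gradient, and the other two are residuals of the critic. The position lies in $\mathbb B$ because $|s\hat\psi(s)|\le1/2$ and $|h_t\zeta_t|\le\sqrt{hd}\le1/2$. The feedback is Lipschitz in wealth, so the algorithm is well posed and wealth-based. It estimates neither $\mu$ nor $\Sigma$.

### 4.2 Regret bounds

**Theorem 4.** *(a) Put $E_N=\log|\mathcal K|+N\epsilon^2$. Algorithm 1 has $\operatorname{Reg}_N\lesssim1+N^{1/\beta}E_N^{1-1/\beta}$ on $\mathcal M_\beta$ when $d=1$. It has $\operatorname{Reg}_N\lesssim1+E_N$ on $\mathcal L_{\rm sym}$ for any $d$.*

*(b) On any class $\mathcal C\subset\mathcal M_\beta$, Algorithm 2 has $\operatorname{Reg}_N\lesssim Nh^2+h^{-2}\log|\mathcal K|$.*

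Our main theorem shows that no learner improves on these bounds over $\mathcal M_\beta$.

**Theorem 5.** *For every $\beta\ge2$ and all large $N$,*
$$\mathcal R_N(\mathcal M_\beta)\asymp\begin{cases}N^{3/(2\beta+1)},&d=1,\\[2pt] N^{(2\beta-1)/(4\beta-3)},&d\ge2.\end{cases}$$
*The rates are attained by Algorithms 1 and 2, respectively. The lower bounds hold even if $\Sigma=I$ is known.*

The two exponents agree at $\beta=2$. As $\beta\to\infty$ they tend to $0$ and $1/2$. Motion along the frontier is free, but with a second stock the investor must also pay to learn the slope of $m$ across it.

**Theorem 6.** *Let $d\ge2$ and $N$ be large.*

*(a) $\mathcal R_N(\mathcal L_{\rm sym})\asymp\log N$, attained by Algorithm 1.*

*(b) Every wealth-based learner has $\operatorname{Reg}_N\gtrsim\sqrt N$ in some market of $\mathcal L_{\rm sym}$. Every learner has $\operatorname{Reg}_N\gtrsim\sqrt N$ in some market of $\mathcal L$. Algorithm 2 achieves $O(\sqrt{N\log N})$ on $\mathcal L$.*

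### 4.3 Regret in Sharpe ratio

Let $\operatorname{SR}(u)=\mathbb Ex_T/\sqrt{\operatorname{Var}x_T}$, with $0/0=0$. A large investor can escape her impact by trading negligible amounts, so Sharpe ratios should be compared at equal expected gain. Let $\overline{\operatorname{SR}}(u)$ be the supremum of $\operatorname{SR}$ over strategies with the same $\mathbb Ex_T$ as $u$.

**Theorem 7.** *In $\mathcal M_\beta$, every strategy satisfies $\overline{\operatorname{SR}}(u)-\operatorname{SR}(u)\lesssim\mathcal D(u)$. Hence the upper bounds of Theorems 4–6 also hold for $\sum_n\mathbb E[\overline{\operatorname{SR}}(u^n)-\operatorname{SR}(u^n)]$.*

## 5 Conclusions

Under (A1)–(A3), a large MV investor needs to learn only one curve, and pre-commitment carries her along it. With one stock or symmetric linear impact, this makes deliberate exploration of the drift unnecessary. For general impact on several stocks, a model-free actor–critic is minimax optimal, with an exponent independent of their number. Markets with factors, impact through trading speed, and efficient implementations remain open.

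# Appendix

## A Solution of the Problem with Known Coefficients

### A.1 Proof of Lemma 1

We have $\nabla^2f_s(v)=s\nabla^2m(sv)-(1-s)\nabla^2q(sv)$, so $-\nabla^2f_s\asymp I$. By (A2) and (A3), the radial derivative of $m-q/r$ is negative on $|u|\ge1/2$. Hence $|\phi|\le1/2$, also at $s=1$ by continuity, and $\nabla f_s(\psi(s))=0$.

Since $\nabla f_s(0)=\mu(0)$, we get $|\psi|\asymp|\mu(0)|\asymp1$. The implicit function theorem gives the regularity of $\psi$ on $[0,1]$. The envelope theorem gives $g'=q(\phi)/r^2$. Thus $G=\frac12\psi^\top\Sigma(\phi)\psi$ and $g+rg'=m(\phi)\le g(\infty)$. The remaining claims follow from these formulas and $\gamma=f_s(\psi)$. ∎

### A.2 Proof of Theorem 1(a)

**An equation for the slope.** Put $k=g-rg'=s[\gamma-(1-s)G]$ and $\tau=T-t$. We first solve
$$p_\tau=\frac{p^2}{g'}\,(r^2p_r-k)_r,\qquad p(0,r)=g'(r).\tag{5}$$
Its solution will be $\partial_y[g(r(t,y))]$, written as a function of $r$. With $\theta=(1+r)^2p$ and $z=r+\log r$, equation (5) becomes
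$$\theta_\tau=\frac{\theta^2}G\big(\theta_{zz}+b_1\theta_z+b_0\theta+b_2\big),\qquad\theta(0,\cdot)=G,\tag{6}$$
where
$$b_1=(1-s)(1-3s),\quad b_0=2s(1-s)^2(3s-2),\quad b_2=rg''=s(1-s)^2[(1-s)G'-2G].$$
Since $ds/dz=s(1-s)^2$, these functions and $G$ have bounded $z$-derivatives of all orders.

Replace the factor $\theta^2$ in (6) by a smooth positive function of $\theta$ that equals $\theta^2$ on an interval $[\theta_-,\theta_+]$, chosen below, and is constant near $\pm\infty$. We use the following case of Ladyženskaja et al. (1968, Theorem V.8.1). Suppose that $A(z,\theta)$, the $b_i(z)$ and the initial datum are bounded with bounded derivatives of all orders, and that $\inf A>0$. Then $\theta_\tau=A\cdot(\theta_{zz}+b_1\theta_z+b_0\theta+b_2)$ has a smooth solution on $[0,T]\times\mathbb R$ with $\theta,\theta_z,\theta_{zz},\theta_\tau$ bounded.

**Barriers.** Every function $a+(K-g)/r$, with constants $a$ and $K$, makes $r^2p_r-k$ constant. It is therefore a stationary solution whatever the truncation. By (1), both
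$$p_1=a-g/r\quad(a\text{ large}),\qquad p_2=(g(\infty)-g)/r$$
dominate $g'$. Each difference $\theta-(1+r)^2p_i$ is bounded above, is initially nonpositive, and solves a homogeneous linear parabolic equation with bounded coefficients. The maximum principle gives $\theta\le(1+r)^2\min(p_1,p_2)$. Since $g(\infty)-g\lesssim1/(1+r)$, this is at most a constant $\theta_+$.

Next let $\underline\theta(\tau)=1/(C_1+C_2\tau)$, where $1/C_1\le\min(1,\inf G)$ and $C_2\ge\sup(|b_0|+|b_2|)/G$. Set $\theta_-=\underline\theta(T)$. Then $\underline\theta$ is a subsolution. The zeroth-order part of the equation is locally Lipschitz in $\theta$, so comparison gives $\theta\ge\underline\theta$. Thus the truncation is inactive and $\theta\asymp1$.

**Reconstruction.** Let $Y(\tau,r)=\int_0^rg'/p$, so that $Y_r=G/\theta\asymp1$. By (5), $Y_\tau=k-r^2p_r$. There is no boundary term at $r=0$, because $\theta_z$ is bounded. Let $r(t,\cdot)$ be the inverse of $Y(T-t,\cdot)$. Then $r(T,y)=y$, $r_y\asymp1$, $r\asymp y$, $\partial_yg(r)=p$, and
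$$r_t=k\,r_y-r^2\partial_y^2g(r).\tag{7}$$
Hence $r_t+r^2g'r_{yy}=kr_y-r^2g''r_y^2=O(s)$.

Equation (7) also reads $(1/r)_t=\partial_y[g(r)/r+\partial_yg(r)]$. Define
$$\xi(t,y)=\log y-\int_t^T\big[g(r)/r+\partial_yg(r)\big]dt',\qquad V(t,y)=\int_0^ye^{\xi(t,y')}dy'.$$
The bracket is bounded, so $V_y\asymp y$. Moreover $\xi_y=1/r$ and $(e^\xi)_t=\partial_y(e^\xi g(r))$. These give $r=V_y/V_{yy}$ and $V_t=V_yg(r)$.

Finally, start the positive martingale $d\tilde y=\sqrt{2r^2g'(r)}\,dB$, with $r$ evaluated along $\tilde y$, from $y$ at time $t$. Its volatility is bounded. For $t'>t$, Itô's formula gives $\mathbb E\,r(t',\tilde y_{t'})=r(t,y)+O(t'-t)$. Also $\mathbb E|r(t',\tilde y_{t'})-r(t',y)|\lesssim\sqrt{t'-t}$. This proves the last bound in (2). ∎

### A.3 Proof of Theorem 1(b)

Extend $V$ by zero to $y\le0$. For a strategy $u$ and $a\in\mathbb R$, put
$$Q(a)=\tfrac12\mathbb E(a-x_T)^2-\kappa a,\qquad\Phi(a)=V(0,a)-\kappa a.$$
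Let $a>0$ and $y_t=a-x_t$, and let $\tau_0$ be the first zero of $y$. Itô's formula, localized away from zero, gives
$$Q(a)-\Phi(a)=\mathbb E\int_0^{\tau_0\wedge T}V_y\Big[g(r)-m(u_t)+\frac{q(u_t)}r\Big]dt+\tfrac12\mathbb E[y_T^2;\tau_0<T].\tag{8}$$
By (A1), (A2) and (2), the integrand is comparable to $(1+y_t)|u_t-\phi(s(r))|^2$.

Thus $Q\ge\Phi\ge\Phi(w)$ on $\mathbb R$. Under the feedback $u^*$ we have $|u_t|\lesssim w-x_t$, so $\tau_0=\infty$ and $Q(w)=\Phi(w)$. For any strategy, $Q$ is minimized at $\bar a=\mathbb Ex_T+\kappa$, with minimum $-\kappa U(u)-\kappa^2/2$. Hence $u^*$ is optimal and
$$\kappa\mathcal D(u)=\min Q-\Phi(w).\tag{9}$$

The function $\Phi$ is convex, $\Phi''\asymp1$ on $(0,\infty)$, $w\asymp1$ and $|\bar a|\lesssim1$. Therefore $(\bar a-w)^2\lesssim\Phi(\bar a)-\Phi(w)\le\kappa\mathcal D(u)$, and
$$Q(w)-\Phi(w)=\kappa\mathcal D(u)+\tfrac12(\bar a-w)^2\lesssim\mathcal D(u).$$
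Now apply (8) with $a=w$. Its first term controls the part of (3) before $\tau_0$. For large $K$, the drift of $e^{Kt}y_t^2$ is at least $c|u_t|^2$, because $|m(u)|\lesssim|u|$. So its second term controls $\mathbb E\int_{\tau_0\wedge T}^T|u_t|^2dt$. ∎

## B Proofs of the Learning Results

### B.1 Proof of Theorem 2

Since $|u_t|\lesssim y_t$, the process $y$ stays positive. Put $S_t^*=s(r(t,y_t))$, so that $S_t^*\asymp S_t$. With $\xi=\log V_y$ and $\hat\xi=\log\hat V_y$, define
$$\delta_t=(\hat\xi-\xi)(t,y_t),\qquad Z_t=S_t(\hat\xi_y-\xi_y)(t,y_t)=\frac{S_t^*-S_t}{S^*_t}.$$
Both are bounded, and $\delta_T=0$.

By Appendix A.2, $\xi_t=(1-s)\gamma-s^2G\,\xi_{yy}$, and likewise for $\hat\xi$. So $\delta$ has drift
$$[q(u)-S^2\hat G(S)]\hat\xi_{yy}-[q(u)-S^{*2}G(S^*)]\xi_{yy}+(1-S)\hat\gamma(S)-(1-S^*)\gamma(S^*)-\frac{m(u)}SZ.$$
We have
$$q(u)=S^2\big(G(S)+O(e)\big),\quad|S^*-S|\lesssim S|Z|,\quad|\xi_{yy}|+|\hat\xi_{yy}|\lesssim S^{-2},\quad|m(u)|\lesssim S.$$
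The drift is therefore $O(e+|Z|)$. The variance rate of $\delta$ is $v^\top\Sigma(u)v\,Z^2$. This is at least $cZ^2-Ce^2$, since $|\psi|\asymp1$ and $Z$ is bounded.

Apply Itô's formula to $e^{Kt}(1+y_t)\delta_t^2$. The cross variation contributes $O(|\delta Z|)$. For large $K$, Young's inequality shows that the drift is at least $(1+y)(cZ^2-Ce^2)$. Taking expectations,
$$\delta_0^2+\mathbb E\int_0^T(1+y_t)Z_t^2dt\lesssim\mathbb E\int_0^T(1+y_t)e_t^2dt.\tag{10}$$

By (9), $\kappa\mathcal D(u)\le[Q(\hat w)-\Phi(\hat w)]+[\Phi(\hat w)-\Phi(w)]$. The first bracket is controlled by (8) and $|u-\phi(S^*)|\lesssim e+|Z|$. The second is $\lesssim\Phi'(\hat w)^2=\kappa^2(e^{-\delta_0}-1)^2\lesssim\delta_0^2$. Now use (10) and $y\asymp R$. ∎

### B.2 Proof of Theorem 3

Put $\Delta=\hat\mu-\mu$. Here $v_t=\hat\psi(S_t)$, and strong concavity gives
$$|\hat\psi-\psi|(S)\lesssim|\nabla f_S(v)|=|\nabla(\hat m-m)(u)|.$$
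Also $|\hat G-G|\lesssim|\hat\psi-\psi|$ and $|\hat\gamma-\gamma|\lesssim|\Delta(u)|+|\hat\psi-\psi|$ at $S$. Theorem 2 yields
$$\mathcal D(u)\lesssim\mathbb E\int_0^T(1+R_t)\big(|\Delta(u_t)|^2+|\nabla(\hat m-m)(u_t)|^2\big)dt.\tag{11}$$

**The risk tolerance diffuses.** We have $q(u_t)=R_t^2\hat g'(R_t)$. By (2), $R$ has drift $O(S)$ and volatility comparable to $S$. Hence $z_t=R_t+\log R_t$ has bounded drift and volatility comparable to $1$. Let $j=ds/dz=s(1-s)^2$, and note that $\log j$ is Lipschitz in $z$. Write $\mathbb E_t$ for conditional expectation at time $t$.

**Lemma 2.** *Let $F'\asymp j$ and $I=[t,t+\tau]\subset[0,T]$. For $t'\in I$ put $X_{t'}=(F(z_{t'})-F(z_t))/(j(z_t)\sqrt\tau)$. The conditional moments of $X_{t'}$ of each order are bounded. Every polynomial $p(X)=\sum a_iX^i$ of bounded degree, with coefficients known at time $t$, satisfies*
$$\sum a_i^2\lesssim\frac1\tau\,\mathbb E_t\int_Ip(X_{t'})^2dt'.$$

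*Proof.* The variable $\chi=(z_{t'}-z_t)/\sqrt\tau$ is uniformly sub-Gaussian, and $|X_{t'}|\lesssim|\chi|e^{C|\chi|}$. This bounds the moments.

Now let $t'$ be uniform on $I$. By Tanaka's formula, the conditional expected local time of $z$ during $I$ is $O(\sqrt\tau)$ at every level. So $\chi$ has a bounded conditional density. With probability at least $1/2$ it lies in a fixed interval, on which $\chi\mapsto X$ is uniformly bi-Lipschitz. The law of $X$ thus dominates a measure of mass $1/2$ with bounded support and bounded density.

If $\sum a_i^2=1$, the Lebesgue measure of $\{|X|\le C:|p(X)|\le\varepsilon\}$ tends to zero with $\varepsilon$, uniformly in $p$, by Remez's inequality. For a fixed small $\varepsilon$, we therefore have $|p(X)|>\varepsilon$ with probability at least $1/4$. ∎

**Part (b).** Here $\hat\phi(s)=sA_s^{-1}\hat b$, where $A_s=2s\hat\Lambda+(1-s)\Sigma$ and $\det A_s\asymp1$. Each coordinate of $\det A_s\cdot\Delta(\hat\phi(s))$ is a polynomial in $s$ of degree at most $d$. Apply Lemma 2 with $F=s$ and $I=[0,T]$, noting that $R_0\asymp1$. We get $\sup_{s\in[0,1]}|\Delta(\hat\phi(s))|^2\lesssim\mathcal E$.

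By symmetry, $\nabla(\hat m-m)(u)=2\Delta(u)-\Delta(0)$. Since $u_t=\hat\phi(S_t)$ and $0=\hat\phi(0)$, (11) gives the claim.

**Part (a).** Differentiating $s\hat m'(\hat\phi)=(1-s)q'(\hat\phi)$ gives
$$\hat\phi'=\frac{q'(\hat\phi)/s}{(1-s)q''-s\hat m''}\asymp1,$$
where we used $\hat\psi>0$, a consequence of (A3) and Lemma 1. So Lemma 2 applies with $F(z_t)=u_t$.

Since $\Delta$ is bounded and $R$ has all moments, Hölder's inequality gives $\mathbb E\int(1+R)\Delta(u)^2dt\lesssim\mathcal E^{1-1/\beta}$. By (11) and $(\hat m-m)'=\Delta+u\Delta'$, it remains to treat $H_t=(1+R_t)u_t^2\Delta'(u_t)^2$. For $k\ge1$ put
$$A_k=\mathbb E\int_0^TH_t\mathbf 1\{k-1\le R_t<k\}\,dt,\qquad\pi_k=\mathbb P(\sup_tR_t\ge k-1)^{1/2}.$$
The $\pi_k$ decay faster than any power. We claim that for all $\tau>0$,
$$A_k\lesssim k^5\mathcal E/\tau+k\,\tau^{\beta-1}\pi_k.\tag{12}$$

This is trivial for $\tau>T$. Otherwise, after rounding $\tau$ by a factor of at most two, split $[0,T]$ into cells $I=[t,t+\tau]$. On a cell put $\ell=j(z_t)\sqrt\tau\le\sqrt\tau$, so that $u_{t'}=u_t+\ell X_{t'}$. Taylor's theorem gives a polynomial $p$, known at time $t$, with
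$$\Delta(u_{t'})=p(X_{t'})+O(\ell^\beta|X_{t'}|^\beta),\qquad\ell\Delta'(u_{t'})=p'(X_{t'})+O(\ell^\beta|X_{t'}|^{\beta-1}).$$
By Lemma 2, its squared coefficients are $\lesssim\tau^{-1}\mathbb E_t\int_I\Delta(u)^2+\ell^{2\beta}$.

Moreover $|u_{t'}|\lesssim S_t(1+|X_{t'}|)$ and $S_t^2/\ell^2=(1+R_t)^4/\tau$. On $\{R_t\le k+1\}$, the integrand of $A_k$ at $t'$ is therefore at most a constant times
$$(1+|X_{t'}|)^{2\beta+2}\Big[\frac{k^5}{\tau^2}\,\mathbb E_t\int_I\Delta(u)^2+k\,\tau^{\beta-1}\mathbf 1\{R_{t'}\ge k-1\}\Big].$$
On $\{R_t>k+1\}$ the integrand is $O(k)$. It vanishes there unless $|z_{t'}-z_t|\ge1$, an event of conditional probability $O(\tau^{\beta-1})$. Taking expectations, applying Cauchy–Schwarz to the indicator, and summing over cells proves (12).

Take $\tau=\lambda k^7$ and sum over $k$. This gives $\mathbb E\int H\,dt\lesssim\mathcal E/\lambda+\lambda^{\beta-1}$ for all $\lambda>0$. Optimizing in $\lambda$ completes the proof. ∎

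### B.3 Proof of Theorem 4

**Lemma 3.** *Suppose that episode $n$ multiplies $\rho_n(\nu)$ by $e^{Y_n(\nu)}$. Suppose $Y_n(\nu)=M+A$, where $M$ is the increment of a continuous martingale over the episode and $\langle M\rangle+|A|\lesssim1$. Then for each $\nu^*\in\mathcal K$,*
$$\sum_n\mathbb EY_n(\nu^*)\le\log|\mathcal K|+\sum_n\mathbb E\sum_\nu\rho_n(\nu)\big[Y_n(\nu)+C(\langle M\rangle+A^2)\big].$$

*Proof.* The final weight of $\nu^*$ is at most one, and $\log a\le a-1$. Hence
$$\sum_nY_n(\nu^*)-\log|\mathcal K|\le\sum_n\sum_\nu\rho_n(\nu)(e^{Y_n(\nu)}-1).$$
By convexity, $e^Y-1-Y\le\frac12(e^{2M}-1-2M)+CA^2$. Conditionally on the past, Cauchy–Schwarz gives $\mathbb Ee^{2M}\le(\mathbb Ee^{8\langle M\rangle})^{1/2}\le1+C\,\mathbb E\langle M\rangle$. ∎

**Part (a).** Put $D_n(\nu)=\int|\nu-\mu|^2(u^n_t)dt\lesssim1$. Up to a term that does not depend on $\nu$, the exponent in Algorithm 1 is
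$$Y_n(\nu)=\eta\int(\nu-\mu)^\top\Sigma^{1/2}dW-\tfrac\eta2D_n(\nu).$$
Here $\langle M\rangle+A^2\lesssim\eta^2D_n(\nu)$. Take $\eta$ small and $\nu^*$ within $\epsilon$ of $\mu$. Lemma 3 and Jensen's inequality give
$$\sum_{n\ge2}\mathbb ED_n(\hat\mu_n)\le\sum_{n\ge2}\mathbb E\sum_\nu\rho_n(\nu)D_n(\nu)\lesssim E_N.$$
Apply Theorem 3 in each episode, followed by Hölder's inequality in the nonparametric case. The first episode costs $O(1)$.

**Part (b).** Let $\Theta$ be the true frontier, and let $\nu^*\in\mathcal K$ be within $h$ of it. With $v=\hat\psi(S)+h_t\zeta$, the reward $\Pi$ has drift $f_S(v)$ and bounded volatility.

Hold $R$ fixed and average the drift of $\Gamma$ over $\zeta$. With $a=|\hat\psi-\psi|(S)$, Taylor's theorem shows that the average is
$$\bar\Gamma=\Big(\nabla f_S(\hat\psi),\ c_0[\gamma-\hat\gamma+O(a)],\ c_0[G-\hat G+O(a)]\Big)+O(h_t).$$
Strong concavity gives $(\psi-\hat\psi)^\top\nabla f_S(\hat\psi)\gtrsim a^2$. For a small fixed $c_0$, Young's inequality then gives $(\Theta-\hat\Theta)^\top\bar\Gamma\ge c|\Theta-\hat\Theta|^2-Ch_t^2$. Also $|\bar\Gamma|\lesssim|\Theta-\hat\Theta|+h_t$ and $|\nu^*-\Theta|\le h_t$. So there is a constant $c_1>0$ with
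$$(\nu^*-\hat\Theta)^\top\bar\Gamma\ge2c_1|\nu^*-\hat\Theta|^2-Ch_t^2 .$$

The drift of $X(\nu^*)-2c_1D(\nu^*)$ thus has the form $\Psi(R_t,\zeta_t)$, where the $\zeta$-average of $\Psi(R,\zeta)$ is at least $-Ch^2(1+R)^2$. The function $\Psi$ is Lipschitz in $R$ with constant $O(h^{-2})$. Let $t_i$ be the last grid point before $t$. Then $\zeta_t$ is independent of $R_{t_i}$, and $\mathbb E|R_t-R_{t_i}|\lesssim h^4$ by (2). Therefore
$$\mathbb E[X(\nu^*)-c_1D(\nu^*)]\ge c_1\mathbb ED(\nu^*)-Ch^2.\tag{13}$$

Apply Lemma 3 to $Y=\eta h^2(X-c_1D)$. The drift and volatility of $\Gamma$ are $O(1/h_t)$, and $\omega_t^2/h_t^2=\omega_t/h^2$. Since $D\lesssim1/h$, we get $\langle M\rangle+A^2\lesssim\eta^2h^2D(\nu)\lesssim1$. Moreover $\sum_\nu\rho(\nu)X(\nu)=0$. For small $\eta$, the last sum in Lemma 3 is therefore nonpositive. With (13), this yields
$$\sum_n\mathbb ED_n(\nu^*)\lesssim h^{-2}\log|\mathcal K|+Nh^2.$$

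In Theorem 2, $e_t$ is bounded and $e_t\lesssim h_t+|\nu^*-\hat\Theta|(S_t)$. Also $1+R\le\omega+h^2(1+R)^3$. Hence $\mathbb E\mathcal D(u^n)\lesssim\mathbb ED_n(\nu^*)+h^2$, and the result follows. ∎

### B.4 Proof of Theorem 5

**Upper bounds.** A bounded set of Hölder functions of order $a$ on an interval has an $\epsilon$-net with $\log|\mathcal K|=O(\epsilon^{-1/a})$ (Kolmogorov and Tikhomirov, 1959). In Theorem 4(a), take $a=\beta$ and $\epsilon=N^{-\beta/(2\beta+1)}$. In Theorem 4(b), Lemma 1 allows $a=\beta-1$, and we take $h=N^{-(\beta-1)/(4\beta-3)}$.

The lower bounds take four steps. Throughout, $\Sigma=I$, and $u_1,u_2$ denote coordinates.

**Step 1: the markets.** The reference market $\mu^\circ(u)=\mathbf e_1-2u$ has $\phi^\circ=\varrho\,\mathbf e_1$, where $\varrho=s/(1+3s)$. Along any strategy, let $\varrho_t$ be this number at $s=s(r^\circ(t,w^\circ-x_t))$. Fix a compact interval $J\subset(0,1/4)$ with $\varrho_0$ in its interior. Let $\sigma$ be the exit time of $\varrho_t$ from the interior of $J$, capped at $T/2$.

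Before $\sigma$, the shortfall $w^\circ-x_t$ stays in a fixed compact subset of $(0,\infty)$. So $\varrho_t$ has bounded drift and volatility comparable to $|u_t|$. Hence $\mathbb E\sigma\gtrsim1$. Tanaka's formula and the occupation formula give, for every stopping time $\tau$ and Borel set $A$,
$$\mathbb E\int_{\tau\wedge\sigma}^\sigma\mathbf 1_A(\varrho_t)|u_t|^2dt\lesssim|A|\,\mathbb P(\tau<\sigma).\tag{14}$$

Split $J$ into intervals $J_k=[a_k,a_k+\ell]$. Take $\ell\asymp N^{-1/(2\beta+1)}$ if $d=1$, and $\ell\asymp N^{-1/(4\beta-3)}$ if $d\ge2$. Put $\epsilon=\alpha\ell^{\beta-1}$, where $\alpha$ is small and will be fixed last. Until then, no constant depends on $\alpha$.

Let $\varphi(z)=e^{-1/(z(1-z))}$ on $(0,1)$ and zero elsewhere. Define
$$m_k(u)=\epsilon\ell\,\varphi\Big(\frac{u_1-a_k}\ell\Big)\times\begin{cases}1,&d=1,\\ \sin(u_2/\ell),&d\ge2,\end{cases}\qquad\Delta_k=\frac{m_k}{u_1}\mathbf e_1,\qquad\mu_\lambda=\mu^\circ+\sum_k\lambda_k\Delta_k,$$
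with independent uniform signs $\lambda_k$. The perturbation has Hölder norm $O(\alpha)$ of order $\beta$, so these markets lie in $\mathcal M_\beta$. Let $\bar{\mathcal R}$ be a learner's regret averaged over $\lambda$. It suffices to prove $\bar{\mathcal R}\gtrsim N\epsilon^2$, so we may assume $\bar{\mathcal R}\le N\epsilon^2$.

**Step 2: the value function barely moves.** We claim that on $[0,T/2]$ times a fixed compact subset of $(0,\infty)$,
$$|r^\lambda-r^\circ|+|w^\lambda-w^\circ|\lesssim\epsilon\sqrt\ell.\tag{15}$$
The perturbation of $m$ is $O(\epsilon\ell)$ and its gradient is $O(\epsilon)$. So $|g^\lambda-g^\circ|\lesssim\epsilon\ell$, and $|(g^\lambda-g^\circ)'|\lesssim|\psi^\lambda-\psi^\circ|\lesssim\epsilon$.

Put $\Xi=V^\lambda-V^\circ$. Apply Itô's formula to each value function along the optimal path of the other market. The HJB equation bounds the drift below by $-C\epsilon\ell\,y_t$, which gives $|\Xi|\lesssim\epsilon\ell$ on compact sets.

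Subtracting the two HJB equations and linearizing $V_yg^\circ(V_y/V_{yy})$ gives
$$\Xi_t+a\,\Xi_{yy}+b\,\Xi_y=V^\lambda_y\,(g^\lambda-g^\circ)(r^\lambda).$$
On compact sets $a\asymp1$. By (2) and $|\xi_t|\lesssim1$, the functions $V_y$ and $V_{yy}$ of both markets are uniformly Lipschitz there for the parabolic distance. So are $a$ and $b$. The right side has parabolic $\frac12$-Hölder norm $O(\epsilon\sqrt\ell)$, by interpolation between the two bounds on $g^\lambda-g^\circ$.

The interior Schauder estimate (Ladyženskaja et al., 1968, Theorem IV.10.1) bounds $|\Xi_y|+|\Xi_{yy}|$, away from $t=T$ and the lateral boundary, by a constant times this norm plus $\sup|\Xi|$. Since $V_{yy}\asymp1$, (15) follows.

The first-order condition is $\phi^\lambda=\varrho\,(\mathbf e_1+\sum_k\lambda_k\nabla m_k(\phi^\lambda))$, and $|\nabla^2m_k|\lesssim\alpha$. With (15), the feedback in (3) therefore satisfies, for $t<\sigma$,
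$$|u^*_t-\bar u_t|\lesssim\epsilon(\alpha+\sqrt\ell),\qquad\bar u_t:=\varrho_t\mathbf e_1+\varrho_t\sum_k\lambda_k\nabla m_k(\varrho_t\mathbf e_1).\tag{16}$$
If $d\ge2$, then also $|\mathbf e_2^\top u_t^*|\lesssim\epsilon$ at all times.

**Step 3: few signs are learned.** Concatenate the episodes, and put $I_k=\int|\Delta_k(u_t)|^2dt$ over all of them.

If $d=1$, then $\sum_kI_k\lesssim N\epsilon^2\ell^2$. If $d\ge2$, then $\sum_k|\Delta_k(u)|^2\lesssim\epsilon^2u_2^2$. In that case (3) gives $\sum_k\mathbb EI_k\lesssim\epsilon^2(\bar{\mathcal R}+N\epsilon^2)\lesssim N\epsilon^4$. In both cases the choice of $\ell$ yields
$$\ell\sum_k\mathbb EI_k\lesssim\alpha^2.$$

At most one $\Delta_k$ is nonzero at any point. By Girsanov's theorem, the posterior log-odds of $\lambda_k$ is therefore the process
$$2\int\Delta_k(u)^\top\big(dP-\mu^\circ(u)dt\big)=2\int\Delta_k(u)^\top dW+2\lambda_k\int|\Delta_k(u)|^2dt.$$
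Call $k$ *revealed* from the first time this process reaches $\pm1$. Doob's and Markov's inequalities show that $k$ is ever revealed with probability $\lesssim\mathbb EI_k$.

**Step 4: the loss.** For $\delta\in(0,1)$ let
$$A_\delta=\Big\{\varrho\in J:\ \Big|\sum_k\nabla m_k(\varrho\,\mathbf e_1)\Big|<\delta\epsilon\Big\}.$$
On $J_k$ this gradient is $\epsilon\varphi'$ if $d=1$ and $\epsilon\varphi\,\mathbf e_2$ if $d\ge2$, evaluated at $(\varrho-a_k)/\ell$. So $|A_\delta|\to0$ as $\delta\to0$, uniformly in $N$ and $\alpha$.

Call a time $t<\sigma$ *bad* if $|u_t|\ge\frac12\min J$ and $\varrho_t$ lies in $A_\delta$ or in a $J_k$ with $k$ revealed. By (14) and Step 3, the expected bad time in each episode is $\lesssim|A_\delta|+\alpha^2$. Fix $\delta$ so that this is at most $\frac12\mathbb E\sigma$ for all small $\alpha$.

At every other time $t<\sigma$, one of two things holds. Either $|u_t-\bar u_t|\gtrsim1$, or the two possible values of $\bar u_t$ are at distance $\gtrsim\delta\epsilon$ and both have posterior probability at least $1/(1+e)$. In both cases the posterior mean of $|u_t-\bar u_t|^2$ is $\gtrsim\delta^2\epsilon^2$. By (3) and (16),
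$$\bar{\mathcal R}\ge N\epsilon^2\big(c\delta^2-C\alpha^2-C\ell\big).$$
Fix $\alpha$ small and take $N$ large. Then $\bar{\mathcal R}\gtrsim N\ell^{2\beta-2}$, which is the stated rate in each case. ∎

### B.5 Proof of Theorem 6

**Upper bounds.** The drift and the frontier are Lipschitz in the bounded parameters $(b,\Lambda,\Sigma)$. Take $\epsilon=N^{-1/2}$ and $h=(\log N/N)^{1/4}$ in Theorem 4. In both cases $\log|\mathcal K|\lesssim\log N$.

**A two-point inequality.** Consider two markets with $\Sigma=I$, the same $g$, and $|\phi(s)-\tilde\phi(s)|\gtrsim\epsilon s^2$. They share $V$ and $w$. Let $\sigma$ be the first time $|x_t|=w/2$, capped at $T$. Then $\mathbb E\sigma\gtrsim1$, and the two optimal feedbacks differ by $\gtrsim\epsilon$ before $\sigma$.

Let ${\rm KL}_n$ be the relative entropy between the laws of the first $n$ episodes. Integrate (3) against the minimum of these two laws and apply Pinsker's inequality. This gives
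$$\mathbb E\mathcal D(u^n)+\tilde{\mathbb E}\tilde{\mathcal D}(u^n)\gtrsim\epsilon^2\big(c-C\sqrt{{\rm KL}_n}\big).\tag{17}$$

**Part (a).** The markets $\mu_\vartheta(u)=\cos\vartheta\,\mathbf e_1+\sin\vartheta\,\mathbf e_2-2u$, $\vartheta\in[0,1]$, lie in $\mathcal L_{\rm sym}$. They are rotations of one another, so they share $g$. For the pair $\vartheta$ and $\vartheta+\alpha/\sqrt n$ we have ${\rm KL}_n\le T\alpha^2/2$. For a small fixed $\alpha$, the right side of (17) is therefore $\gtrsim1/n$. Integrate over $\vartheta\in[0,1/2]$ and sum over $n$.

**Part (b).** Let $\epsilon=\alpha N^{-1/4}$ and $\mu_\pm(u)=\mu^\circ(u)\pm\epsilon u_2\mathbf e_1$. These markets lie in $\mathcal L$. Their gains $m^\circ\pm\epsilon u_1u_2$ are mirror images, so they share $g$. With $\varrho=s/(1+3s)$, the first-order condition gives
$$\mathbf e_2^\top\phi_\pm=\pm\frac{\epsilon\varrho^2}{1-\epsilon^2\varrho^2}.$$

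Suppose the regret under $\mu_+$ is at most $N\epsilon^2$, since otherwise we are done. By (3),
$${\rm KL}_N=2\epsilon^2\sum_n\mathbb E_+\int_0^T(\mathbf e_2^\top u^n_t)^2dt\lesssim N\epsilon^4=\alpha^4.$$
For a small fixed $\alpha$, summing (17) shows that one of the two regrets is $\gtrsim\sqrt N$.

Finally, the markets $\mu^\circ(u)\pm\frac\epsilon2(u_2\mathbf e_1+u_1\mathbf e_2)$ lie in $\mathcal L_{\rm sym}$ and have the same $(m,q)$ as $\mu_\pm$. A wealth-based learner has the same regret in them as in $\mu_\pm$. ∎

### B.6 Proof of Theorem 7

The Girsanov density $Z$ that removes the drift of $P$ has variance $O(1)$ and satisfies $\mathbb E[Zx_T]=0$. Hence $|\mathbb Ex_T|=|\operatorname{Cov}(Z,x_T)|$, and $|\operatorname{SR}|\lesssim1$ for every strategy. A small constant position in the first stock shows that $U^*\gtrsim1$. This proves the claim when $\mathcal D(u)>U^*/2$.

Otherwise $\mathbb Ex_T\ge U^*/2$, so $v=\operatorname{Var}x_T\gtrsim1$. A strategy $\tilde u$ with the same mean and variance $\tilde v\le v$ satisfies $v-\tilde v\le2\kappa\mathcal D(u)$, because $U(\tilde u)\le U^*$. Therefore
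$$\operatorname{SR}(\tilde u)-\operatorname{SR}(u)=\operatorname{SR}(\tilde u)\big(1-\sqrt{\tilde v/v}\big)\lesssim\mathcal D(u).\qquad∎$$
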